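# The Price of a Noise-Invariant Causal Target for Learning to Defer Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hidden confounding, a model can decide when to defer to an expert by consulting sharp bounds on potential outcomes. The CTLD framework of Li et al. (2026) builds its target from such bounds in order to shield it from outcome noise. We determine how far this shielding can go. We study a binary treatment under the marginal sensitivity model with parameter $\Lambda$, where each outcome is a bounded signal plus independent Gaussian noise of known variance. The usual sharp bounds absorb the noise, and CTLD can defer on every unit although one action is certainly better. Noise-invariant sharp bounds are identified, but they are expensive to learn. Assume overlap and Hölder continuity, and fix the noise level. Uniformly over $\Lambda\ge2$, the minimax error of estimating these bounds and the minimax excess worst-case regret of a deferral policy are both of order

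$$\min\Big\{1,\ \log\Lambda\cdot\frac{\log\log n}{\log n}\Big\}.$$

The key result is that $K$ moments of a distribution on $[-1,1]$ determine the mean of its top $p$-fraction, for $p\le1/2$, with worst-case error of exact order $\min\{1,\log(1/p)/K\}$.

## Introduction

Experts often act on information that is never recorded. This confounds their historical decisions, and it is also the reason to defer to them. Since the effects of actions are then only partially identified, recent methods for learning to defer rely on bounds on potential outcomes (Jesson et al. 2021; Ghoummaid and Shalit 2024; Gao and Yin 2025).

Li et al. (2026) argue that a learning target should not react to randomness in the outcome. Their method, causal-target-based learning to defer (CTLD), removes the realized outcome from the target and keeps only the geometry of the sharp bounds. Its guarantees assume that these bounds are estimated at a polynomial rate $n^{-\alpha}$.

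Removing the realized outcome does not remove the noise. Sharp bounds are tail averages of the outcome distribution, so they widen under noise that no expert could have anticipated. Such noise changes the value of no policy, yet it changes the target. This raises the question we study: can a target be both sharp and invariant to outcome noise, and how fast can it be learned?

We answer it for Gaussian noise of known variance and a bounded signal. Our contributions are as follows:

- We show that noise alone can make CTLD defer everywhere, at a loss that persists with infinite data.
- We prove a lower bound for every learner, and we give an estimator that matches it under overlap and Hölder continuity. At a fixed noise level and for $\Lambda\ge2$, a small excess worst-case regret $\varepsilon$ requires $\log n\asymp\frac{\log\Lambda}{\varepsilon}\log\frac{\log\Lambda}{\varepsilon}$. Sharpness, noise invariance and a polynomial minimax rate therefore cannot be had together.
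- We find the exact order of the ambiguity that $K$ moments leave in a tail average. This replaces the factor $\Lambda$ given by Wasserstein deconvolution with $\log\Lambda$, and shows that $\log\Lambda$ is necessary.

## Related Work

**Sharp Bounds and Policy Learning.** The marginal sensitivity model is due to Tan (2006). Dorn and Guo (2023) derived its sharp bounds and observed that, for Gaussian outcomes, their width grows with the noise level. Dorn, Guo, and Kallus (2025) expressed them through conditional value-at-risk. Oprescu et al. (2023) and Hess et al. (2025) estimate these bounds and learn policies from them. These works allow all residual variation in the outcome to be confounded. We ask what happens when part of it is known to be exogenous.

**Learning to Defer under Hidden Confounding.** Existing methods use interval rules (Jesson et al. 2021), cost-sensitive classification (Ghoummaid and Shalit 2024), adversarial weights (Gao and Yin 2025), or interval overlap (Li et al. 2026). Our lower bound does not depend on the method. Our criterion adds deferral to the worst-case regret used for two actions by D'Adamo (2021).

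**Deconvolution and Moment Matching.** Logarithmic rates are familiar in Gaussian deconvolution (Hall and Lahiri 2008; Dedecker and Michel 2013). Expected shortfall under measurement error is considered by Jurečková, Kalina, and Večeř (2022). The closest results are those of Cai and Low (2011) and Wu and Yang (2020). They obtain the rate $\log\log n/\log n$ for the mean absolute value of a bounded signal and for its law in Wasserstein distance, respectively. The latter yields an upper bound of $\Lambda\log\log n/\log n$ for our bounds, and neither gives their dependence on $\Lambda$. Similarly, the $O(1/K)$ moment comparison of Kong and Valiant (2017) gives only $O(1/(pK))$ for a tail average.

We borrow moment matching and the Hermite expansion from this literature (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). We also use minimum-distance fitting (Deely and Kruse 1968), classical Jackson kernels, and Fourier extrapolation for compactly supported laws (Meister 2007). To our knowledge, the sharp dependence on the tail level and its consequences for deferral are new.

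## Our Method

### Problem Setup

We observe $n$ independent copies of $(X,A,Y)$, with $X\in[0,1]^d$, $A\in\{0,1\}$ and $Y=Y(A)$. A policy $\pi$ maps $x$ to an action in $\{0,1\}$ or to deferral, written $\perp$. Its value $V(\pi)$ is the mean outcome when it receives $Y(a)$ for action $a$ and $Y(A)$ for deferral. Let $e_a(x)=P(A=a\mid X=x)$.

**Assumption 1** (Confounded Signal, Exogenous Noise). *For known $\sigma>0$ and $\Lambda>1$:*

*(a) $Y(a)=Z(a)+\sigma\xi_a$, where $|Z(a)|\le1$, each $\xi_a$ is standard normal, and $(\xi_0,\xi_1)$ is independent of $(X,U,A,Z(0),Z(1))$.*

*(b) $(Z(0),Z(1))$ is independent of $A$ given $X$ and a hidden variable $U$.*

*(c) The odds of $A=1$ given $(X,U)$ are within a factor $\Lambda$ of the odds given $X$.*

Parts (b) and (c) are the confounding model of Li et al. (2026). Part (a) describes noise that the expert cannot see, and it bounds the signal rather than the outcome. Additive Gaussian noise also appears in the synthetic benchmark that Li et al. take from Gao and Yin (2025).

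Some knowledge of the noise is unavoidable. Suppose a target is unchanged when arbitrary independent centered noise is added to either arm. Every outcome law is a point mass plus centered noise, so the target must equal its value for deterministic outcomes with the same means. It then carries no information about the width of the bounds.

Let $F_{x,a}$ be the law of $Z(a)$ given $X=x$ and $A=a$, and let $\mu_a(x)$ be its mean. Deferral has the identified value $m(x)=e_0(x)\mu_0(x)+e_1(x)\mu_1(x)$. We write $\mathcal N_\sigma$ for $N(0,\sigma^2)$ and $W_1$ for the Wasserstein distance.

### Noise-Invariant Causal Target

**Sharp Bounds.** For $Z\sim F$, the mean of the top $p$-fraction is

$$C_p(F)=\min_q\big\{q+p^{-1}\,\mathbb E(Z-q)_+\big\}$$

(Rockafellar and Uryasev 2002). Let $F^-$ be the law of $-Z$. With $p=1/(1+\Lambda)$ and $\theta_a=(1-e_a(x))(1-\Lambda^{-1})$, define

$$
\begin{aligned}
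Q^+(x,a)&=(1-\theta_a)\,\mu_a(x)+\theta_a\,C_p(F_{x,a}),\\
Q^-(x,a)&=(1-\theta_a)\,\mu_a(x)-\theta_a\,C_p(F^-_{x,a}).
\end{aligned}\tag{1}
$$

These quantities do not depend on $\sigma$. CTLD uses the same formula with the noisy law $F_{x,a}*\mathcal N_\sigma$ in place of $F_{x,a}$.

**Worst-Case Regret.** Let $\mathrm{Reg}(\pi)$ be the supremum of $\max_{\pi'}V(\pi')-V(\pi)$ over all models that satisfy Assumption 1 and generate the observed law. Define

$$
r_\perp(x)=\max_aQ^+(x,a)-m(x),\qquad
r_a(x)=\big(\max\{Q^+(x,1-a),m(x)\}-Q^-(x,a)\big)_+ .\tag{2}
$$

**Proposition 1** (Identification). *Under Assumption 1, the bounds (1) are identified and sharp for $\mathbb E[Y(a)\mid X=x]$, and $\mathrm{Reg}(\pi)=\mathbb E\,r_{\pi(X)}(X)$.*

This is the result of Dorn and Guo (2023) applied to the signal. Appendix A gives a short proof. We measure a policy and a bound estimator by

$$
\mathcal E(\pi)=\mathrm{Reg}(\pi)-\min_{\pi'}\mathrm{Reg}(\pi'),\qquad
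\mathcal L(\hat Q)=\sum_{a,\pm}\mathbb E_X\big|\hat Q^\pm(X,a)-Q^\pm(X,a)\big|.
$$

Both vanish for a learner who knows the observed law. They measure statistical difficulty only.

**Policy Learning.** Our estimator deconvolves before it bounds.

> **Algorithm 1: Deferral from denoised bounds**
>
> **Input:** the sample, $\Lambda$, $\sigma$, and a smoothness level $s$.
>
> 1. Split $[0,1]^d$ into $J^d$ equal cubes, with $J=\lceil n^{1/(2s+d)}\rceil$. In each cube, compute the treatment frequencies $\hat e_a$ and the empirical outcome law $\hat G_a$ of each arm. Use $1/2$ and $\delta_0$ when there are no observations.
> 2. Let $\hat F_a$ minimize $W_1(F*\mathcal N_\sigma,\hat G_a)$ over laws $F$ on $[-1,1]$.
> 3. Insert $\hat e_a$ and $\hat F_a$ into (1) and (2) to obtain $\hat Q^\pm$ and $\hat r$.
>
> **Return** $\hat\pi(x)\in\arg\min_{j\in\{0,1,\perp\}}\hat r_j(x)$.

Step 2 is a convex problem over a weakly compact set, and we fix a measurable minimizer.

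### An Illustrative Comparison

Let $I_0,I_1$ be the intervals computed from the noisy laws, and let $\bar Q_0,\bar Q_1$ be their midpoints. When CTLD matches its target exactly, it defers if

$$\frac{|I_0\cap I_1|}{|I_0\cup I_1|}>\operatorname{sigmoid}\Big(\frac{2|\bar Q_1-\bar Q_0|}{|I_0\cup I_1|}\Big).$$

**Proposition 2** (Noise Alone Triggers Deferral). *Let $w=\frac12(1-\Lambda^{-1})\,\sigma\,C_p(\mathcal N_1)$ and $t=\min\{1,w/2\}$. Suppose that $e_1\equiv1/2$, $Z(0)\equiv0$ and $Z(1)\equiv t$. Then action $1$ has zero worst-case regret. With exact bounds and an exact fit to its target, CTLD defers everywhere and has regret $t/2$.*

The proof is in Appendix A. Since $C_p(\mathcal N_1)\asymp\sqrt{\log(1/p)}$, this loss has order $\min\{1,\sigma\sqrt{\log\Lambda}\}$ for $\Lambda\ge2$. We next determine how much of it can be removed.

## Theoretical Guarantees

We give a lower bound, a matching upper bound, and the moment theorem behind them.

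**Assumption 2** (Overlap and Continuity). *For some $\eta\in(0,1/2]$, $s\in(0,1]$ and $L>0$, and for all $x,x',a$, we have $e_a(x)\ge\eta$ and*

$$|e_a(x)-e_a(x')|+W_1(F_{x,a},F_{x',a})\le L\|x-x'\|_\infty^s .$$

Let $\mathcal P$ be the class of observed laws that satisfy both assumptions. Put $\alpha=s/(2s+d)$ and

$$
\rho_n=\min\Big\{1-\Lambda^{-1},\ \log\Lambda\cdot\frac{\log(1+\sigma\sqrt{\log n})}{\log n}\Big\}.
$$

**Theorem 1** (Lower Bound). *There is an absolute constant $c>0$ such that, for all $n\ge3$, $\sigma>0$ and $1<\Lambda\le n$, every possibly randomized learner satisfies*

$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat\pi)\ge c\rho_n,\qquad \sup_{\mathcal P}\mathbb E\,\mathcal L(\hat Q)\ge c\rho_n .$$

*Two laws suffice. In both, $e_1\equiv1/2$ and $(A,Y)$ is independent of $X$.*

The proof is in Appendix C. Knowing the propensity score or the noise level does not help, and neither does additional smoothness in $x$. The theorem does not contradict a polynomial rate for the noisy bounds that CTLD uses. It shows that no such rate holds uniformly once those bounds are freed from the noise.

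**Theorem 2** (Upper Bound). *For all $n\ge3$, $\sigma>0$ and $\Lambda>1$, Algorithm 1 satisfies*

$$\sup_{\mathcal P}\mathbb E\big[\mathcal E(\hat\pi)+\mathcal L(\hat Q)\big]\le C\big(\rho_n+(1+\sigma)\Lambda n^{-\alpha/4}\big),$$

*where $C$ depends only on $d,s,L,\eta$.*

The proof is in Appendix D. Let $\mathfrak M_n$ denote either minimax risk, that of $\mathcal E$ or that of $\mathcal L$.

**Corollary 1** (Minimax Rates). *The following hold with constants depending on $d,s,L,\eta$.*

*(a) Fix $\sigma>0$, on which the constants may also depend. For all $\Lambda\ge2$ and $n\ge16$,*

$$\mathfrak M_n\asymp\min\Big\{1,\ \log\Lambda\cdot\frac{\log\log n}{\log n}\Big\}.$$

*(b) If $n\ge3$, $2\le\Lambda\le n^{\alpha/16}$ and $n^{-\alpha/16}\le\sigma\le(\log n)^{-1/2}$, then*

$$\mathfrak M_n\asymp\frac{\sigma\log\Lambda}{\sqrt{\log n}}.$$

Inverting (a) gives the sample size stated in the introduction. Part (b) measures the room for improvement over CTLD's bounds. Their worst-case bias from noise has order $\sigma\sqrt{\log\Lambda}$, by Proposition 2 and fact (F2) below. In regime (b), the best denoising reduces this error by a factor of order only $\sqrt{\log n/\log\Lambda}$.

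The factor $\log\Lambda$ comes from the following result, proved in Appendix B.

**Theorem 3** (Tail Averages from Moments). *For $p\in(0,1/2]$ and an integer $K\ge1$, let $\omega(p,K)$ be the supremum of $C_p(F)-C_p(F')$ over laws on $[-1,1]$ whose first $K$ moments agree. Then, with absolute constants,*

$$\omega(p,K)\asymp\min\Big\{1,\frac{\log(1/p)}{K}\Big\}.$$

The upper bound smooths both laws with a kernel that has limited frequency and a light tail. The lower bound hides an atom of mass $p$ at distance of order $\log(1/p)/K$ from the bulk, without disturbing $K$ moments.

## Conclusion

For a bounded signal in Gaussian noise, a causal target can be sharp and invariant to the noise, but its minimax learning rate is logarithmic. We determined this rate and its dependence on the confounding level, up to constants. The upper bound requires the noise variance to be known. Exact constants and other noise laws remain open.

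## Appendix A: Identification and the Example

We use three standard facts, which follow from the formula for $C_p$.

- **(F1)** $\mathbb EZ\le C_p(Z)\le\sup Z$, and $C_p(aZ+b)=aC_p(Z)+b$ for $a>0$.
- **(F2)** If $\zeta$ is centered and independent of $Z$, then $C_p(Z)\le C_p(Z+\zeta)\le C_p(Z)+C_p(\zeta)$.
- **(F3)** $|C_p(F)-C_p(F')|\le W_1(F,F')/p$.

We also use the elementary inequalities

$$\tfrac12\log\Lambda\le(1-\Lambda^{-1})\log(1+\Lambda)\le2\log\Lambda.\tag{3}$$

**Proof of Proposition 1.** The Gaussian characteristic function has no zeros, so the observed law determines $F_{x,a}$.

Fix $x$. By Assumption 1(b,c), the law of $Z(a)$ given $A=1-a$ has a density in $[\Lambda^{-1},\Lambda]$ with respect to $F_{x,a}$. Write it as $\Lambda^{-1}+(1-\Lambda^{-1})\gamma$, where $0\le\gamma\le1/p$ and $\int\gamma\,dF_{x,a}=1$. The integral $\int z\gamma\,dF_{x,a}$ is largest when $\gamma=1/p$ on the top $p$-fraction, and smallest when $\gamma=1/p$ on the bottom $p$-fraction. Averaging over $A$ shows that (1) is valid.

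For attainment, take a binary $U$ with

$$P(U=1\mid A=1)=P(U=0\mid A=0)=p .$$

Its odds ratios are $\Lambda^{\pm1}$. Draw $Z(1)$ from the top $p$-fraction of $F_{x,1}$ if $U=1$, and from the rest otherwise. Draw $Z(0)$ from the bottom $p$-fraction of $F_{x,0}$ if $U=0$, and from the rest otherwise. Atoms are split as needed. This model reproduces the observed law and attains $Q^+(x,1)$ and $Q^-(x,0)$ together. Exchanging the arms attains the opposite pair.

For each decision $j$, one of these two models attains the largest conditional regret, which is $r_j(x)$. Here we use $m\le\max_a\mu_a\le\max_aQ^+(x,a)$. The model can be chosen separately at each $x$, which gives the formula for $\mathrm{Reg}$. ∎

**Proof of Proposition 2.** The signal laws are point masses, so $r_1=0$ and $r_\perp=t/2$. The noisy intervals are $[-w,w]$ and $[t-w,t+w]$. Since $t\le w/2$,

$$\frac{2w-t}{2w+t}\ge\frac35>\operatorname{sigmoid}\Big(\frac25\Big)\ge\operatorname{sigmoid}\Big(\frac{2t}{2w+t}\Big).$$

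Hence CTLD defers. ∎

## Appendix B: Proof of Theorem 3

### Upper Bound

For laws $F,F'$ on $[-1,1]$, let $H$ be the difference of their distribution functions. It vanishes outside $[-1,1]$, and $|H|\le1$. Its transform $\hat H(y)=\int e^{iyz}H(z)\,dz$ satisfies $|\hat H^{(j)}|\le2$ for all $j\ge0$. Put

$$\|H\|_{[k]}^2=\frac1{2\pi}\int_{-k}^k|\hat H(y)|^2dy,\qquad R=\lceil2\log_2(1/p)\rceil\ge2 .$$

**Lemma 1.** *If $k>0$, $\epsilon\ge0$ and $\|H\|_{[k]}\le\epsilon+2e^{-14k}$, then*

$$|C_p(F)-C_p(F')|\le20R/k+2\epsilon/p .$$

*Proof.* The left side is at most $2$, so we may assume $k\ge6R$.

Let $\zeta_0$ have density proportional to $(\sin z/z)^{2R}$. Its characteristic function vanishes outside $[-2R,2R]$. The normalizing integral is at least $2(\sin1)^{2R}$, so

$$
\mathbb E(|\zeta_0|-2)_+\le(\sin1)^{-2R}\int_2^\infty(z-2)z^{-2R}dz
=\frac{4\,(2\sin1)^{-2R}}{(2R-1)(2R-2)}\le2^{-R}\le p .
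$$

Let $\zeta=2R\zeta_0/k$, with density $f$. Its characteristic function vanishes outside $[-k,k]$. Taking $q=2$ in the formula for $C_p(\zeta_0)$, and then using Markov's inequality, gives

$$C_p(\zeta)\le\frac{6R}k,\qquad P(|\zeta|>1)\le\frac{p}{k/(2R)-2}\le\frac{6Rp}k .$$

By (F2) and (F3),

$$|C_p(F)-C_p(F')|\le6R/k+\|H*f\|_1/p .$$

On $[-2,2]$, Cauchy–Schwarz and Plancherel bound the integral of $|H*f|$ by $2\|H\|_{[k]}$. Outside $[-2,2]$, the integral is at most $\|H\|_1P(|\zeta|>1)\le12Rp/k$. Therefore

$$|C_p(F)-C_p(F')|\le18R/k+2\epsilon/p+4e^{-14k}/p .$$

Finally, $e^{-14k}/p\le2^Re^{-14k}\le1/k$ and $4\le2R$. ∎

Suppose the first $K$ moments agree. Integration by parts gives $\hat H^{(j)}(0)=0$ for $j<K$. With $k=K/15$, Taylor's theorem yields, on $[-k,k]$,

$$|\hat H|\le2k^K/K!\le2(e/15)^K\le2e^{-15k}.$$

Thus $\|H\|_{[k]}\le2e^{-14k}$. Lemma 1 with $\epsilon=0$, together with $\omega\le2$, proves the upper bound.

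### Lower Bound

**Step 1: a signed measure that imitates $\delta_0$ at low frequencies.** For signed measures on $\mathbb R$, the norm $\|\nu\|_*=\int(1+|t|)\,d|\nu|$ is submultiplicative under convolution. Fix a real Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1,1]$. Put

$$c_\kappa=\max\{1,2\|\kappa'\|_*\},\qquad h=1/(128c_\kappa^2).$$

Both are absolute constants. Define

$$S=\delta_{-h},\qquad\nabla=\delta_0-S,\qquad D=\nabla*\kappa .$$

Then $\|S\|_*\le2$ and $\hat D=\hat\nabla$ on $[-1,1]$. Since $D(t)=-\int_0^h\kappa'(t+u)\,du$, we also have $\|D\|_*\le c_\kappa h$.

Let $M=\min\{K,\max\{1,\lfloor\log_{10}(1/p)\rfloor\}\}$. With products denoting convolution, set

$$
\phi_1=\sum_{j=M}^{2M}\binom{2M}jS^j\nabla^{2M-j},\qquad
\phi_2=\sum_{j=0}^{M-1}\binom{2M}jS^jD^{2M-j},\qquad\phi=\phi_1+\phi_2 .
$$

These measures have three properties.

1. On $[-1,1]$, we have $\hat\phi=(\hat S+\hat\nabla)^{2M}=1$.
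2. The measure $\phi_1$ is supported in $[-2Mh,-Mh]$, and its total variation is at most $3^{2M}=9^M$.
3. The measure $\phi_2$ is small: $\|\phi_2\|_*\le4^M2^M(c_\kappa h)^{M+1}=c_\kappa h(8c_\kappa h)^M\le h/16$.

**Step 2: from frequencies to moments.** Let

$$\psi(t)=\sin\frac{t+Mh}K,\qquad g=\psi(0)\ge\frac{Mh}{2K}.$$

For $0\le j\le K$, the function $\psi^j$ is a combination of exponentials $e^{iyt}$ with $|y|\le1$. Property 1 therefore gives $\int\psi^j\,d\phi=g^j$.

Write $\phi=\phi^+-\phi^-$ for the Jordan decomposition, and push both parts forward by $\psi$:

$$\nu=\delta_g+\psi_\#\phi^-,\qquad\nu'=\psi_\#\phi^+ .$$

These are positive measures on $[-1,1]$ with equal moments of orders $0,\dots,K$. Their common mass is at most $9^M+1\le10^M$.

We have $\psi\le0$ on the support of $\phi_1$, and $|\psi(t)|\le M(1+|t|)/K$ everywhere. Hence

$$\int z_+\,d\nu'(z)\le\frac MK\|\phi_2\|_*\le\frac g8 .$$

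**Step 3: normalization.** Define

$$F=\frac p{10}\,\nu+\frac{9p}{10}\,\delta_g+\beta\delta_0,\qquad F'=\frac p{10}\,\nu'+\frac{9p}{10}\,\delta_g+\beta\delta_0,$$

where $\beta$ makes the total mass one. To see that $\beta\ge0$, note that $10^M\le1/p$ if $p\le1/10$, and that $M=1$ and $p\le1/2$ otherwise. In both cases the first two terms have mass at most one.

The first $K$ moments of $F$ and $F'$ agree. Since $F(\{g\})\ge p$, we have $C_p(F)\ge g$. Taking $q=0$ gives $C_p(F')\le g/80+9g/10$. Therefore

$$C_p(F)-C_p(F')\ge\frac g{12}\ge\frac h{24}\min\Big\{1,\frac{\log_{10}(1/p)}{2K}\Big\}.\qquad∎$$

## Appendix C: Proof of Theorem 1

**Step 1: two indistinguishable signal laws.** Put

$$v=\sigma\sqrt{\log n},\qquad b=\tfrac14\min\{1,v\},\qquad K=\Big\lceil\frac{4\log n}{\log(2+v)}\Big\rceil .$$

Take the pair constructed in Appendix B and scale it to $[-b,b]$. Call the result $F,F'$.

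The density of $F*\mathcal N_\sigma$ relative to $\mathcal N_\sigma$ is

$$\sum_j\frac{\mathrm{He}_j(y/\sigma)\,\mathbb E_F(Z/\sigma)^j}{j!},$$

where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. The terms with $j\le K$ agree for $F$ and $F'$. By Cauchy–Schwarz,

$$\mathrm{TV}(F*\mathcal N_\sigma,F'*\mathcal N_\sigma)^2\le\sum_{j>K}\frac{(b/\sigma)^{2j}}{j!}\le\sum_{j>K}\Big(\frac{eb^2}{\sigma^2K}\Big)^j .$$

Let $\bar v=\max\{1,v\}$. Since $\log(2+v)\le2\bar v$,

$$\frac{\sigma^2K}{eb^2}\ge\frac{64\bar v^2}{e\log(2+v)}\ge2+v .$$

The sum is thus at most $(2+v)^{-K}\le n^{-4}$, and the total variation is at most $n^{-2}$.

Because $K\le2\max\{1,4\log n/\log(2+v)\}$, Appendix B gives

$$
\begin{aligned}
C_p(F)-C_p(F')&\ge c_1b\min\Big\{1,\frac{\log(1/p)\log(2+v)}{\log n}\Big\}\\
&\ge c_2\min\Big\{1,\frac{\log(1/p)\log(1+v)}{\log n}\Big\},
\end{aligned}\tag{4}
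$$

with absolute constants. The second inequality is immediate for $v\ge1$. For $v<1$, it follows from $b\ge\frac14\log(1+v)$ and $\log(1/p)\le2\log n$, which is where $\Lambda\le n$ is used.

Now subtract the common mean. The laws $F,F'$ become centered and supported in $[-1/2,1/2]$, and neither estimate changes.

**Step 2: two deferral problems.** Set $\theta=\frac12(1-\Lambda^{-1})$ and

$$u=\theta C_p(F),\quad u'=\theta C_p(F'),\quad\Delta=u-u',\quad w=\theta/2,\quad t=(u+u')/3 .$$

By (F1), $0\le u'<u\le w$. Hence $\Delta/3\le t\le2w/3\le1/6$. By (3) and (4), $\Delta\ge c_3\rho_n$.

In both problems, $X$ is uniform, $A$ is a fair coin, and the signals are independent of $(X,A)$. The signal $Z(1)$ is uniform on $\{t-\frac12,t+\frac12\}$. The signal $Z(0)$ has law $F$ in problem I and law $F'$ in problem II. Both observed laws lie in $\mathcal P$.

Write $u_*$ for $u$ in problem I and for $u'$ in problem II. Then

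$$Q^+(x,0)=u_*,\qquad Q^-(x,0)\le0,\qquad Q^\pm(x,1)=t\pm w,\qquad m=t/2 .$$

Equation (2) gives

$$r_\perp=w+t/2,\qquad r_0\ge w+t,\qquad r_1=w+\max\{u_*-t,-t/2\}.$$

In problem I,

$$r_1-r_\perp\ge u-3t/2=\Delta/2,\qquad r_0-r_\perp\ge t/2\ge\Delta/6 .$$

In problem II,

$$r_\perp-r_1=\min\{3t/2-u',\,t\}\ge\Delta/3 .$$

So acting in problem I, or deferring in problem II, costs at least $\Delta/6$.

**Step 3: testing.** The laws of the two samples are within $1/n\le1/2$ in total variation. This remains true after adding a fresh $X$ and the learner's randomness. Therefore

$$P_{\rm I}(\hat\pi(X)\ne\perp)+P_{\rm II}(\hat\pi(X)=\perp)\ge\tfrac12 .$$

In one of the two problems, $\mathbb E\,\mathcal E(\hat\pi)\ge\Delta/24$. The same argument for the event $\{\hat Q^+(X,0)\le(u+u')/2\}$ gives $\mathbb E\,\mathcal L(\hat Q)\ge\Delta/8$ in one of them. ∎

**Remark.** The lower bound also holds for the shortfall from the best worst-case value, the criterion of Hess et al. (2025), when deferral is allowed. Let $Z(1)$ have law $F^-$ or $(F')^-$, and let $Z(0)\equiv-(u+u')$. The worst-case values of actions $1$, $\perp$ and $0$ are $-u_*$, $-(u+u')/2$ and $-(u+u')$. Acting in problem I, or deferring in problem II, costs at least $\Delta/2$, and Step 3 applies.

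## Appendix D: Proofs of Theorem 2 and Corollary 1

**Lemma 2.** *Let $F,F'$ be laws on $[-1,1]$, and put $\delta=W_1(F*\mathcal N_\sigma,F'*\mathcal N_\sigma)$. There is an absolute constant $C$ such that, for all $p\le1/2$ and $\lambda>0$,*

$$|C_p(F)-C_p(F')|\le C\log(1/p)\,\frac{\log(1+\sigma\sqrt\lambda)}\lambda+\frac{4e^{2\lambda}\sqrt\delta}p .$$

*Proof.* Put

$$v=\sigma\sqrt\lambda,\qquad T=\frac{\sqrt\lambda}\sigma=\frac\lambda v,\qquad k=\frac\lambda{32\log(1+v)} .$$

The claim is trivial if $k<1$, so assume $k\ge1$. By Lemma 1, it suffices to prove

$$\|H\|_{[k]}\le2e^{2\lambda}\sqrt\delta+2e^{-14k}.\tag{5}$$

Note that $\delta=\|H*\mathcal N_\sigma\|_1\le2$ and $|H*\mathcal N_\sigma|\le1$. On $[-T,T]$, the Gaussian characteristic function is at least $e^{-\lambda/2}$.

*Case $k\le T$.* Plancherel gives $\|H\|_{[k]}^2\le e^\lambda\|H*\mathcal N_\sigma\|_2^2\le e^\lambda\delta$, which implies (5).

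*Case $k>T$.* Here $v>32\log(1+v)$, which forces $v>1$. Consequently $k\le\lambda$ and $4ek/T\le v$.

Let $N=\lceil15k\rceil\le16k$, and interpolate $\hat H$ at the nodes $jT/N$ for $0\le j\le N$. At each node, $|\hat H|\le e^{\lambda/2}\delta$. On $[-k,k]$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{j=0}^N\frac{(2kN/T)^N}{j!\,(N-j)!}=\frac{(4kN/T)^N}{N!}\le\Big(\frac{4ek}T\Big)^N\le(1+v)^{16k}=e^{\lambda/2}.$$

Since $|\hat H^{(N+1)}|\le2$, the Hermite–Genocchi formula bounds the interpolation error by

$$\frac{2(2k)^{N+1}}{(N+1)!}\le2\Big(\frac{2e}{15}\Big)^{15k}\le2e^{-15k}.$$

Thus $\|H\|_{[k]}\le\sqrt k\,(e^\lambda\delta+2e^{-15k})$. Using $\sqrt k\le e^\lambda$, $\sqrt k\le e^k$ and $\delta\le2$ gives (5). ∎

**Proof of Theorem 2.** Let $G_{x,a}=F_{x,a}*\mathcal N_\sigma$. Fix a cube $B$ of positive probability and an arm $a$, and let $n_{B,a}$ count the corresponding observations.

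Given $n_{B,a}$, their outcomes are independent draws from a mixture $\bar G$ of the laws $G_{x',a}$ with $x'\in B$. Assumption 2 gives $W_1(\bar G,G_{x,a})\le LJ^{-s}$ for $x\in B$. Because $\bar G$ has Gaussian tails outside $[-1,1]$, its distribution function satisfies $\int\sqrt{\bar G(1-\bar G)}\le C(1+\sigma)$. Hence

$$\mathbb E\big[W_1(\hat G_a,\bar G)\mid n_{B,a}\big]\le C(1+\sigma)(n_{B,a}+1)^{-1/2},$$

including when $n_{B,a}=0$.

The binomial count satisfies $\mathbb E(n_{B,a}+1)^{-1}\le1/(n\eta P(B))$. Averaging over cubes with Cauchy–Schwarz yields

$$\mathbb E\,W_1(\hat G_a,G_{X,a})\le LJ^{-s}+C(1+\sigma)\sqrt{J^d/(n\eta)}\le C(1+\sigma)n^{-\alpha}.$$

The same argument gives $\mathbb E|\hat e_a-e_a(X)|\le Cn^{-\alpha}$.

Let $\delta_a=W_1(\hat F_a*\mathcal N_\sigma,G_{x,a})$. The minimizing property of $\hat F_a$ gives $\delta_a\le2W_1(\hat G_a,G_{x,a})$. Convolution with $\mathcal N_\sigma$ preserves means, so $|\hat\mu_a-\mu_a|\le\delta_a$. By (1),

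$$|\hat Q^+-Q^+|\le\delta_a+2|\hat e_a-e_a|+(1-\Lambda^{-1})\,|C_p(\hat F_a)-C_p(F_{x,a})|.$$

The same bound holds for $Q^-$ after reflection. Also,

$$|\hat m-m|\le\delta_0+\delta_1+2|\hat e_1-e_1| .$$

The difference of tail averages is at most $2$. Apply Lemma 2 to it with $\lambda=\frac\alpha8\log n$. By (3), the first term of the lemma contributes at most $C\rho_n$. By Jensen's inequality, the second has expectation at most

$$C(1+\Lambda)\,n^{\alpha/4}\sqrt{(1+\sigma)n^{-\alpha}}\le C(1+\sigma)\Lambda n^{-\alpha/4}.$$

This proves the bound for $\mathcal L$.

Each $|\hat r_j-r_j|$ is at most twice the largest error among $\hat m$ and the four estimated bounds. Since $\hat\pi$ minimizes $\hat r$, its conditional excess regret is at most four times that largest error. This proves the bound for $\mathcal E$. ∎

**Proof of Corollary 1.** (a) For fixed $\sigma$ and $n\ge16$, we have $\log(1+\sigma\sqrt{\log n})\asymp\log\log n$. Thus $\rho_n$ has the stated order.

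If $\Lambda\le n^{\alpha/8}$, the remainder in Theorem 2 is $O(n^{-\alpha/8})=O(\rho_n)$. Otherwise $\rho_n\asymp1$, and both losses of Algorithm 1 are bounded by a constant.

Theorem 1 gives the lower bound when $\Lambda\le n$. When $\Lambda>n$, apply it at sample size $\lceil\Lambda\rceil$, where the rate has order one, and use that minimax risk does not increase with sample size.

(b) In this range, $\rho_n\asymp\sigma\log\Lambda/\sqrt{\log n}$. The remainder in Theorem 2 is at most $2n^{-3\alpha/16}=O(\rho_n)$, and Theorem 1 applies. ∎
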